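# Inference for the Joint Autoregressive Quantile-Expected Shortfall Model without Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected shortfall, the average of a return over its lower tail, is often modeled together with a quantile by a pair of autoregressions. The Gaussian theory for the weighted two-step estimator in this model assumes stationarity, ergodicity and six moments. We show that without stationarity the resulting Wald interval can have arbitrarily small coverage, even for bounded data. We then construct a randomized two-step estimator that is asymptotically normal without stationarity, ergodicity or mixing, under slightly more than two moments of the self-weighted losses. The theory covers recursions of all orders and holds uniformly over stationary, critical and explosive volatility, with an innovation law that may change with the history at every date. An associated confidence set remains valid when the parameters are not identified. For stationary data, the new estimator has the same limiting distribution as the weighted two-step estimator.

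## 1 Introduction

Expected shortfall (ES) is now the standard regulatory measure of market risk. Let $Y_t$ be a return, let $\mathcal H_t$ be the information available before it is observed, and let $Q_u(Y_t\mid\mathcal H_t)$ be its conditional $u$-quantile. At level $\tau\in(0,1)$,
$$
\mathrm{ES}_\tau(Y_t\mid\mathcal H_t)=\frac1\tau\int_0^\tau Q_u(Y_t\mid\mathcal H_t)\,du .
$$
Fissler and Ziegel (2016) found loss functions that elicit the quantile and ES together, and Patton et al. (2019) used them to fit dynamic models. Barendse (2020) and He et al. (2023) instead estimate the quantile first and then regress a pseudo-response on the covariates.

Cai, Tan and He (2026) brought the two-step approach to recursions of the type introduced by Engle and Manganelli (2004). Their main result, Theorem 4, establishes asymptotic normality of a weighted least squares estimator of the ES parameters. It assumes stationarity, ergodicity, sixth moments of $Y_t$ and a bounded conditional density. It is also stated on events that control the preliminary estimators and an empirical process. These conditions exclude explosive volatility and lasting changes in the shape of the tail. Dimitriadis et al. (2022) allow heterogeneous data, but work with deterministic normalizing matrices.

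Two lines of work go beyond stationarity. Jensen and Rahbek (2004), Francq and Zakoïan (2013) and Wang et al. (2022) treat nonstationary first-order GARCH-type models with i.i.d. innovations. Deshpande et al. (2018), Khamaru et al. (2021) and Ying et al. (2023) obtain Gaussian limits in linear regression with adaptive designs and a constant conditional error variance. Leiner et al. (2026) treat more general estimands, using either a condition on the limiting variance or estimates of the conditional variances. In the ES model the regression is nonlinear and the response is generated. Moreover, the conditional variance of the score is left free by the model, and without stationarity it need be neither estimable nor stable on average.

This manuscript makes three contributions. First, we construct a confidence set for any subvector of the ES parameter that is asymptotically valid with no condition on dependence or identification (Theorem 1). Second, under an excitation condition we obtain an asymptotically normal estimator (Theorem 2). We verify the condition for absolute value and asymmetric slope models of all orders, whatever their stability regime (Theorem 4). Third, we show that this robustness has no first-order cost: for stationary data we recover the limit of Cai et al. (2026), without their sixth moments, density upper bound or high-level events (Theorem 3). Proposition 1 shows that their interval itself does not extend to our setting.

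Several ingredients are borrowed. Self-weighting is due to Ling (2005). Our forecasts use second-order bounds for exponential weights, as in Cesa-Bianchi et al. (2007) and Koolen et al. (2016). Our instruments are a variant of the online decorrelation of Deshpande et al. (2018) and Khamaru et al. (2021). Stopping at a prescribed information level goes back to Lai and Siegmund (1983), and completing the variance of a martingale by independent Gaussian noise is used by Bolthausen (1982).

Section 2 describes the model, Section 3 the method and Section 4 the theory. Section 5 is a discussion. All proofs are in the supplementary material that follows it.

## 2 A Joint Autoregressive Quantile-ES Model

Let $(\mathcal H_t)$ be a filtration for which $Y_t$ is $\mathcal H_{t+1}$-measurable. Let $g_t$ and $h_t$ be observed $\mathcal H_t$-measurable vectors of transformed covariates, endogenous or exogenous. For $t\ge1$, define
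$$
\begin{aligned}
q_t(\beta)&=\beta_0+\sum_{i=1}^{l_1}\beta_iq_{t-i}(\beta)+\sum_{i=0}^{r_1}\beta_{(i)}^\top g_{t-i},\\
e_t(\theta)&=\theta_0+\sum_{i=1}^{l_2}\theta_ie_{t-i}(\theta)+\sum_{i=0}^{r_2}\theta_{(i)}^\top h_{t-i}.
\end{aligned}\tag{2.1}
$$
As in Cai et al. (2026), the initial values are known and belong to $\mathcal H_1$. The model states that
$$
Q_\tau(Y_t\mid\mathcal H_t)=q_t:=q_t(\beta^*),\qquad \mathrm{ES}_\tau(Y_t\mid\mathcal H_t)=e_t:=e_t(\theta^*).
$$
We write $s_t=q_t-e_t\ge0$.

The parameters lie in compact sets $\mathcal B$ and $\Theta\subset\mathbb R^d$. For a known $\rho\in(0,1)$, the polynomials $1-\sum_i\beta_iw^i$ and $A_\theta(w)=1-\sum_i\theta_iw^i$ have no zeros in $|w|\le1/\rho$ on these sets. This restricts the filters in (2.1), but it allows the data to explode. Define the self-weight
$$
W_t=\rho W_{t-1}+1+\|g_t\|+\|h_t\|,
$$
where $W_0$ is one plus the sum of the norms of the initial values.

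**Example 1 (Absolute value and asymmetric slope models).** Take $g_t=h_t=|Y_{t-1}|$, or $g_t=h_t=((Y_{t-1})_+,(-Y_{t-1})_+)^\top$, where $x_+=\max(x,0)$.

**Example 2 (Explosive volatility).** Let $Y_t=\sigma_t\upsilon_t$ with i.i.d. $\upsilon_t$ and $\sigma_t=\alpha_0+\alpha_1\sigma_{t-1}+\alpha_2|Y_{t-1}|$, where the coefficients are positive and $\alpha_1<\rho$. This is a case of Example 1. It is stationary, critical or explosive according as $\mathbb E\log(\alpha_1+\alpha_2|\upsilon_t|)$ is negative, zero or positive.

The target is a $k$-dimensional subvector $\vartheta=\theta_{\mathcal I}$, possibly all of $\theta$. We call the coordinates other than $\theta_0$ *slopes*, and let $\mathcal S$ be the union of $\mathcal I$ and the slopes. The intercept is not estimable under explosive volatility (Francq and Zakoïan, 2013), so we require it to be identified only when it is part of the target. When it is not, we use $\mu=\theta_0/A_\theta(1)$ in place of $\theta_0$ as the first coordinate of $\theta$, and take gradients in these coordinates. The target is unchanged.

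## 3 Methodology

Let $K=K_T\to\infty$ be any sequence with $1\le K\le\log\log T$. It may diverge as slowly as desired. Set
$$
\ell=\log T,\qquad \eta=\ell^4/\sqrt T,\qquad \lambda=\sqrt T,\qquad n=\lceil T/\ell\rceil .
$$

### 3.1 Sequential Two-Step Forecasts

Let $Z_t(x)=x-(x-Y_t)_+/\tau$ and $\mathbb E_t=\mathbb E(\cdot\mid\mathcal H_t)$. The function $\mathbb E_tZ_t(x)$ attains its maximum $e_t$ at $x=q_t$ (Rockafellar and Uryasev, 2002). Hence $\varepsilon_t=Z_t(q_t)-e_t$ has conditional mean zero. Up to sign, it is the score of Cai et al. (2026).

Let $\mathcal B_T$ and $\Theta_T$ be $T^{-1}$-nets of $\mathcal B$ and $\Theta$, of size polynomial in $T$. In the first step, $\hat q_t$ is the average of $q_t(\beta)$ over $\mathcal B_T$ with weights proportional to
$$
\exp\Big\{\eta\sum_{i<t}Z_i(q_i(\beta))/W_i\Big\}.
$$
Put $\hat Z_t=Z_t(\hat q_t)$ and $X_t=\max\{\hat Z_t/W_t,-1/(\eta\ell)\}$. In the second step, $\hat e_t$ is the average of $e_t(\theta)$ over $\Theta_T$ with weights proportional to
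$$
\exp\Big[-\eta\sum_{i<t}\{X_i-e_i(\theta)/W_i\}^2\Big].
$$
Finally, let $\mathcal L_t(\theta)=\sum_{i\le t}\{e_i(\theta)-\hat e_i\}^2/W_i^2$. Let $\tilde\theta_t$ minimize $\mathcal L_t$ over $\Theta_T$, with ties broken by a fixed rule, and put
$$
\mathcal C=\{\theta\in\Theta:\mathcal L_T(\theta)\le\sqrt T/\ell^2\}.
$$
The quantities $\hat q_t$, $\hat e_t$ and $\tilde\theta_t$ are $\mathcal H_t$-measurable.

### 3.2 Weighted Estimation and Confidence Sets

Define
$$
\hat s_t=\max(\hat q_t-\hat e_t,\,W_t/K),\qquad G_t=\nabla e_t(\tilde\theta_t)/\hat s_t,\qquad \hat\xi_t=(\hat Z_t-\hat e_t)/\hat s_t .
$$
Split $G_t$ into its target coordinates $a_t$ and its remaining coordinates $b_t$. We replace $a_t$ by an $\mathcal H_t$-measurable instrument $z_t$ that is nearly orthogonal to $b_t$ along the observed path. With
$$
V_t=I+\sum_{i\le t}b_ib_i^\top,\qquad R_t=\sum_{i\le t}b_iz_i^\top,\qquad \iota_t=b_t^\top V_t^{-1}b_t,
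$$
set
$$
z_t^\circ=\frac{a_t-\lambda R_{t-1}^\top V_t^{-1}b_t}{1+\lambda\iota_t},\qquad z_t=z_t^\circ\min\{1,K^2/\|z_t^\circ\|\}.\tag{3.1}
$$
If $k=d$, then $z_t^\circ=G_t$.

The first $n$ observations fix a variance budget, and the others spend it:
$$
H=\frac Tn\sum_{t\le n}z_tz_t^\top\hat\xi_t^2+\frac TKI_k,\qquad Q_t=\sum_{n<i\le t}z_iz_i^\top\hat\xi_i^2 .
$$
Let $\hat T$ be the first $t\le T$ with $Q_t\not\preceq H$, and let $\hat T=T$ if there is none. The unspent budget is $\Xi=H-Q_{\hat T-1}\succeq0$. Draw $U\sim\mathcal N(0,I_k)$ independently of the data and define
$$
N(\theta)=H^{-1/2}\Big\{\sum_{n<t\le\hat T}z_t\,\frac{\hat Z_t-e_t(\theta)}{\hat s_t}+\Xi^{1/2}U\Big\},\qquad J=\sum_{n<t\le\hat T}z_ta_t^\top .
$$
The estimator and the confidence set are
$$
\hat\vartheta=(\tilde\theta_T)_{\mathcal I}+J^{-1}H^{1/2}N(\tilde\theta_T),\qquad
\mathcal A=\{\theta_{\mathcal I}:\theta\in\mathcal C,\ \|N(\theta)\|^2\le\chi^2_{k,1-\alpha}\},
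$$
where we drop the correction term if $J$ is singular. For a single coefficient, the Wald interval is $\hat\vartheta\pm\Phi^{-1}(1-\alpha/2)\sqrt H/J$.

## 4 Theoretical Results

Norms are Euclidean or spectral. Except in Theorem 3, the law of the data and the true parameters may depend on $T$. The level $\tau$, the orders, the parameter sets and the constants in the assumptions are fixed. Convergence along all such sequences is equivalent to uniform convergence.

### 4.1 Coverage without Conditions on the Design

Let $F_t$ be the conditional distribution function of $Y_t$.

**Assumption 1.** For some $\nu>2$, $\mathbb E\{(-Y_t)_+/W_t\}^\nu\le C_0$ for all $t$.

**Assumption 2.** For some $\gamma>0$, there are $\mathcal H_t$-measurable $\Lambda_t\ge1$ with $\mathbb E\Lambda_t^\gamma\le C_0$ and $|F_t(q_t+uW_t)-\tau|\ge|u|/\Lambda_t$ for $|u|\le1$.

Since $W_t\ge1$, Assumption 1 follows from bounded sixth moments of $Y_t$. It also holds for processes that grow exponentially. Assumption 2 holds if the conditional density of $Y_t-q_t$, or of $(Y_t-q_t)/s_t$, is bounded below by a constant on a fixed neighborhood of zero. It takes the place of the rate that Cai et al. (2026) assume for their quantile estimator.

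**Theorem 1.** *Under Assumptions 1–2, $N(\theta^*)\to_d\mathcal N(0,I_k)$ and $\mathbb P(\theta^*\in\mathcal C)\to1$. Hence $\liminf\mathbb P(\vartheta^*\in\mathcal A)\ge1-\alpha$, and the coverage tends to $1-\alpha$ if $k=d$.*

The parameters may be unidentified or on the boundary, and no sample average needs to converge.

### 4.2 Asymptotic Normality

Estimation requires variation in the regressors $v_t=(1,e_{t-1},\dots,e_{t-l_2},h_t^\top,\dots,h_{t-r_2}^\top)^\top$. Fix $m>l_2$ and $\kappa>0$. Call a window $\mathcal W=\{t+1,\dots,t+m\}$ *exciting* if $s_i\ge\kappa W_i$ for all $i\in\mathcal W$ and
$$
\sum_{i=t+l_2+1}^{t+m}(v_i^\top\delta)^2/W_i^2\ge\kappa\|\delta_{\mathcal S}\|^2\quad\text{for all }\delta\in\mathbb R^d .
$$

**Assumption 3.** With probability tending to one, for every integer $M\in[T^{1/3},T]$ the interval $[1,M]$ contains at least $\kappa M$ exciting windows. The windows may overlap.

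**Assumption 4.** For all $t$, $s_t>0$, $\mathbb E_t\varepsilon_t^2\le C_0s_t^2$ and $\mathbb E\{\|\nabla e_t(\theta^*)\|^2/s_t^2\}\le C_0$.

**Theorem 2.** *Under Assumptions 1–3, $J$ is invertible with probability tending to one, and:*

*(i) $H^{-1/2}J(\hat\vartheta-\vartheta^*)\to_d\mathcal N(0,I_k)$.*

*(ii) Both $\|\hat\vartheta-\vartheta^*\|$ and $\|J^{-1}H^{1/2}\|$ are $O_p(K^{10}/\sqrt T)$. If Assumption 4 also holds, both are $O_p(1/\sqrt T)$.*

*(iii) Uniformly over $\vartheta\in\mathcal A$, $\|H^{-1/2}J(\hat\vartheta-\vartheta)\|^2\le\chi^2_{k,1-\alpha}+o_p(1)$. Moreover, $\mathbb P(\vartheta^*\in\mathcal A)\to1-\alpha$.*

Since $K$ may diverge arbitrarily slowly, the first rate in (ii) can be brought as close to $T^{-1/2}$ as desired. Part (iii) shows that, under excitation, the identification-robust set is asymptotically no larger than the Wald set. The matrix $J/T$ need not converge, so an interval for one coefficient should be computed with $k=1$.

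The conclusion of Theorem 2 fails for the original procedure.

**Proposition 1.** *For all $\alpha,\epsilon\in(0,1)$ there is a sequence of laws satisfying Assumptions 1–4, with uniformly bounded responses and conditional densities, under which the nominal $1-\alpha$ Wald interval (3.7) of Cai et al. (2026) for $\theta_0$ has limiting coverage at most $\epsilon$.*

### 4.3 No Loss under Stationarity

Suppose that $(Y_t,g_t,h_t)_{t\in\mathbb Z}$ is strictly stationary and ergodic, with $\mathbb E\log(1+\|g_t\|+\|h_t\|)<\infty$ and $\mathcal H_t=\sigma(Y_{i-1},g_i,h_i:i\le t)$. Let $q_t$ and $e_t$ be the stationary solutions of (2.1), and suppose $s_t>0$. Let $\dot e_t$ be the stationary version of $\nabla e_t(\theta^*)$, and put
$$
G_t^*=\dot e_t/s_t,\qquad \xi_t=\varepsilon_t/s_t,\qquad \Sigma=\mathbb E(G_t^*G_t^{*\top}),\qquad \Omega=\mathbb E(\xi_t^2G_t^*G_t^{*\top}).
$$

**Theorem 3.** *In this setting, let Assumptions 1–2 hold, let $\Sigma$ and $\Omega$ be finite, and let $\Sigma$ be nonsingular. Then Assumption 3 holds. If $k=d$, or if $\mathbb E_t\xi_t^2\le C_0$, then $\hat T/T\to_p1$, $\Xi/T\to_p0$, and*
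$$
\sqrt T(\hat\vartheta-\vartheta^*)=\frac1{\sqrt T}\sum_{t=1}^T(\Sigma^{-1}G_t^*)_{\mathcal I}\,\xi_t+o_p(1)\ \to_d\ \mathcal N\{0,(\Sigma^{-1}\Omega\Sigma^{-1})_{\mathcal I\mathcal I}\}.
$$
*The matrix $TJ^{-1}HJ^{-\top}$ converges in probability to this covariance.*

With $k=d$, this is the limit in Theorem 4 of Cai et al. (2026), so the efficiency comparisons they derive from it carry over. The randomization disappears to first order.

**Remark 4.1.** Let $N_0$ be $N$ with $U$ set to zero. By symmetry of $U$, $\mathbb P(\|N_0(\theta^*)\|>x)\le2\mathbb P(\|N(\theta^*)\|>x)$. Using $N_0$ and $\chi^2_{k,1-\alpha/2}$ therefore gives a valid nonrandomized set under Assumptions 1–2. Setting $U=0$ changes $\hat\vartheta$ by $J^{-1}\Xi^{1/2}U$, which preserves both the rates in Theorem 2 and the expansion in Theorem 3.

### 4.4 Models with Volatility Feedback

Consider either model of Example 1, with arbitrary orders, and let $\mathcal I$ be a set of slopes. Write $\zeta_t=(Y_t-q_t)/s_t$, $A=A_{\theta^*}$ and $B(w)=\sum_i\theta^*_{(i)}w^i$. For constants $c_0>0$ and $\nu>2$, consider these conditions.

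- **(V1)** $W_1\le1/c_0$ and $s_t\ge c_0(1+|Y_{t-1}|)$.
- **(V2)** Given $\mathcal H_t$, the density of $\zeta_t$ is at most $1/c_0$ everywhere and at least $c_0$ on $[-c_0,c_0]$, and $\mathbb E_t|\zeta_t|^\nu\le1/c_0$. In the asymmetric model, each sign of $Y_t$ has conditional probability at least $c_0$.
- **(V3)** For all $\delta$, the coefficient vector of $B(w)\sum_{i=1}^{l_2}\delta_iw^i+A(w)\sum_{i=0}^{r_2}\delta_{(i)}w^i$ has norm at least $c_0\|\delta_{\mathcal S}\|$.
- **(V4)** The numbers $-\theta_0^*,\theta_1^*,\dots,\theta_{l_2}^*$, the entries of each $-\theta^*_{(i)}$ and the initial values of $-e_t$ are at least $c_0$. Also $s_t\ge c_0|e_t|$.

Condition (V3) is a quantitative form of the usual exclusion of common factors. For $l_2=1$ and $r_2=0$, it asks that $\theta^*_{(0)}$ stay away from zero.

**Theorem 4.** *Conditions (V1)–(V3) imply Assumptions 1–3. Conditions (V1)–(V4) imply Assumptions 1–4.*

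No stability condition is placed on $Y_t$. In Example 2, for innovations satisfying (V2) with negative ES, we obtain root-$T$ Gaussian inference for the slopes uniformly across the stationarity boundary. Theorem 4 also allows different quantile and ES dynamics, and a law of $\zeta_t$ that depends arbitrarily on the past within (V2).

## 5 Discussion

Gaussian inference in the joint autoregressive quantile-ES model does not require stationarity, and dropping that assumption leaves the precision for stationary data unchanged to first order. Some limitations remain. Our exact limits without stationarity use an auxiliary Gaussian draw. The nets and tuning sequences were chosen for the proofs, and we have not studied computation or finite-sample performance. We treat the linear recursions (2.1) with stable filters, which excludes the square-root GARCH recursion. Finally, when the conditional scale is persistently negligible relative to $W_t$, Assumption 3 fails, and our results then guarantee coverage but not precision.

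## Supplementary Material

Throughout, $T$ is large, and $C$ and $c$ are positive constants that may change from line to line. Every power of $K$ is $o(\ell)$. We use three standard facts (see Hall and Heyde, 1980).

**(F1)** (McLeish, 1974.) If a martingale difference array satisfies $\mathbb E\max_t d_t^2\to0$ and $\sum_td_t^2\to_p1$, then $\sum_td_t\to_d\mathcal N(0,1)$.

**(F2)** If $x_t\ge0$ is $\mathcal H_{t+1}$-measurable, then $\mathbb P(\sum x_t>x)\le y/x+\mathbb P(\sum\mathbb E_tx_t>y)$ for $x,y>0$. This follows by stopping before the sum of conditional means exceeds $y$.

**(F3)** (Hájek–Rényi inequality.) A mean-zero martingale $S_M$ whose increments have bounded second moments satisfies $\mathbb P(\sup_{M\ge M_0}|S_M|/M>\epsilon)\le C/(\epsilon^2M_0)$.

### S1 Preliminary Lemmas

**Lemma 1.** *The following bounds hold on the parameter sets.*

*(a) $|q_t(\beta)|+|e_t(\theta)|+\|\nabla e_t(\theta)\|+\|v_t\|\le CW_t$. The maps $q_t(\cdot)/W_t$ and $e_t(\cdot)/W_t$ are $C$-Lipschitz.*

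*(b) $|e_t(\theta)-e_t(\theta')-\nabla e_t(\theta'')^\top(\theta-\theta')|\le CW_t\{\|(\theta-\theta'')_{\mathcal S}\|^2+\|(\theta'-\theta'')_{\mathcal S}\|^2+\rho^t\}$.*

*(c) For $t\ge C$ and all $\delta$,*
$$
|\{\nabla e_t(\theta)-\nabla e_t(\theta^*)\}^\top\delta|\le C\{\|(\theta-\theta^*)_{\mathcal S}\|+\rho^t\}\{W_t\|\delta_{\mathcal S}\|+|\nabla e_t(\theta^*)^\top\delta|\}.
$$

*(d) On an exciting window,*
$$
\sum_{t\in\mathcal W}\frac{\{e_t(\theta)-e_t\}^2}{W_t^2}\ge c\|(\theta-\theta^*)_{\mathcal S}\|^2,\qquad \sum_{t\in\mathcal W}\frac{\{\nabla e_t(\theta^*)^\top\delta\}^2}{W_t^2}\ge c\|\delta_{\mathcal S}\|^2 .
$$

*Proof.* Write $1/A_\theta(w)=\sum_j\psi_j(\theta)w^j$. Cauchy's estimate on $|w|=1/\rho$ bounds $\psi_j$ and its first two derivatives by $C\rho^j$ on a neighborhood of $\Theta$. Solving (2.1) then bounds $e_t(\theta)$ and its first two derivatives by $CW_t$ there, and likewise for $q_t$. If $\mathcal S$ contains all coordinates, (a)–(c) follow from Taylor's theorem for nearby points and from boundedness for distant ones.

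Otherwise, write $\theta=(\mu,\phi)$. Then
$$
e_t(\theta)=\mu+f_t(\phi)+\mu\,\omega_t(\phi),\qquad \omega_t=-A_\theta(1)\sum_{j\ge t}\psi_j,
$$
where $f_t$ is the solution with zero intercept. The last term and its gradient are $O(\rho^t)$, so (a) and (b) follow from the bounds on $f_t$. For (c), once $|\omega_t|\le1/2$ we have $|\delta_0|\le2|\nabla e_t(\theta^*)^\top\delta|+CW_t\|\delta_{\mathcal S}\|$, and the same bounds apply.

Let $\mathsf L$ be the lag operator. In the original coordinates, (2.1) gives
$$
A_\theta(\mathsf L)\{e_t(\theta)-e_t\}=v_t^\top(\theta-\theta^*),\qquad A_{\theta^*}(\mathsf L)\nabla e_t(\theta^*)=v_t .\tag{S.1}
$$
Since $W_{t-i}\le\rho^{-i}W_t$, part (d) follows from the definition of an exciting window. The change of coordinates preserves the $\mathcal S$-components. ∎

Lemma 1 gives bounds that we use without further comment:
$$
W_t/K\le\hat s_t\le CW_t,\qquad \|G_t\|\le CK,\qquad \|z_t\|\le K^2,\qquad \mathbb E|\varepsilon_t/W_t|^\nu\le C .
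$$
Define $r_T=\sqrt T/\ell^3$, $\Delta_t=(|\hat q_t-q_t|+|\hat e_t-e_t|)/W_t\le C$, and
$$
D_t(x)=\frac{e_t-\mathbb E_tZ_t(x)}{W_t}=\frac1{\tau W_t}\int_{q_t}^x\{F_t(y)-\tau\}\,dy\ge0 .
$$

**Lemma 2.** *Under Assumptions 1–2,*
$$
\mathbb E\sum_{t\le T}D_t(\hat q_t)\le Cr_T,\qquad \mathbb E\mathcal L_T(\theta^*)\le Cr_T,\qquad \mathbb E\sum_{t\le T}\Delta_t^2\le CT^{1-c},
$$
*and $\theta^*,\tilde\theta_T\in\mathcal C$ with probability tending to one. If Assumption 3 also holds, then*
$$
\max_{T^{1/3}\le t\le T}t\|(\tilde\theta_t-\theta^*)_{\mathcal S}\|^2=O_p(r_T),\qquad \sum_{t\le T}\|(\tilde\theta_t-\theta^*)_{\mathcal S}\|^2=O_p(\sqrt T/\ell^2),\tag{S.2}
$$
$$
\sup_{\theta\in\mathcal C}\Big[\sum_{t\le T}\frac{\{e_t(\theta)-e_t\}^2}{W_t^2}+T\|(\theta-\theta^*)_{\mathcal S}\|^2\Big]=O_p(\sqrt T/\ell^2).\tag{S.3}
$$

*Proof.* In either step of Section 3.1, let $\pi_t$ denote averaging with the weights at time $t$. Let $d_t(j)$ be the loss of net point $j$ minus the loss of the true parameter, and suppose $\eta|d_t|\le1$. The logarithm of the net average of $\exp(-\eta\sum_td_t)$ equals $\sum_t\log\pi_t(e^{-\eta d_t})$. By $e^{-x}\le1-x+x^2$ for $|x|\le1$, this is at most $-\eta\sum_t\pi_t(d_t-\eta d_t^2)$. It is also at least $-C\ell-\eta\sum_td_t(j^\circ)$, where $j^\circ$ is the net point nearest the truth. In both steps below, $\mathbb E\sum_t|d_t(j^\circ)|\le C$ by Lemma 1(a). Hence
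$$
\mathbb E\sum_t\pi_t(\mathbb E_td_t-\eta\,\mathbb E_td_t^2)\le Cr_T .\tag{S.4}
$$

*Quantile step.* Here $d_t(\beta)=\{Z_t(q_t)-Z_t(q_t(\beta))\}/W_t$, so $\mathbb E_td_t=D_t(q_t(\beta))$. The map $Z_t(\cdot)$ is $\tau^{-1}$-Lipschitz. Assumption 2 and monotonicity of $F_t$ give
$$
(x-q_t)^2/W_t^2\le C\Lambda_tD_t(x)\qquad\text{whenever }|x-q_t|\le CW_t .\tag{S.5}
$$
Thus $\eta d_t^2\le D_t(q_t(\beta))/2+C\eta1\{\Lambda_t>c/\eta\}$. The expectations of the last terms sum to at most $CT\eta^{1+\gamma}=o(r_T)$. The first bound of the lemma now follows from (S.4) and convexity of $D_t$. Splitting (S.5) at $\Lambda_t=T^{1/4}$ gives $\mathbb E\sum(\hat q_t-q_t)^2/W_t^2\le CT^{1-c}$.

*ES step.* Put $\Gamma_t=\{e_t(\theta)-e_t\}/W_t$ and $u_t=X_t-e_t/W_t$. Then $d_t=\Gamma_t^2-2\Gamma_tu_t$, $|\Gamma_t|\le C$, $\eta|d_t|\le C/\ell$ and $\mathbb E|u_t|^\nu\le C$. With $y_t=1+\mathbb E_tu_t^2$,
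$$
\mathbb E_td_t\ge\Gamma_t^2-C|\mathbb E_tu_t|,\qquad \eta\,\mathbb E_td_t^2\le\Gamma_t^2/2+C\eta y_t1\{y_t>c/\eta\}.
$$
The last term has expectation at most $C\eta^{\nu/2}$. Also, $\mathbb E|\mathbb E_tu_t|\le\mathbb ED_t(\hat q_t)+C(\eta\ell)^{\nu-1}$. Since $\nu>2$, both $T\eta^{\nu/2}$ and $T(\eta\ell)^{\nu-1}$ are $o(r_T)$. By (S.4) and Jensen's inequality, $\mathbb E\mathcal L_T(\theta^*)\le Cr_T$. The bound on $\sum\Delta_t^2$ follows as well.

For every $t$, $\mathcal L_t(\tilde\theta_t)\le2\mathcal L_T(\theta^*)+C=O_p(r_T)$. This proves the claims about $\mathcal C$. The triangle inequality then gives $\max_t\sum_{i\le t}\{e_i(\tilde\theta_t)-e_i\}^2/W_i^2=O_p(r_T)$, and bounds the first term in (S.3). Now sum Lemma 1(d) over the exciting windows, noting that each date lies in at most $m$ of them. This gives (S.3) and the first part of (S.2). Summing over $t$ gives the second part. ∎

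**Lemma 3.** *The following hold for every data sequence.*

*(a) For every unit vector $u\in\mathbb R^k$ and $t\le T$,*
$$
\sum_{i\le t}(u^\top z_i)^2\le\sum_{i\le t}(u^\top z_i)(u^\top a_i)\le\sum_{i\le t}(u^\top a_i)^2,\qquad \|V_t^{-1/2}R_t\|^2\le CK^2t/\lambda .
$$

*(b) Fix a window length. For $M\in[n,T]$, all but $o(M)$ windows $\mathcal W\subset[1,M]$ of that length satisfy, for all unit $u$,*
$$
\sum_{t\in\mathcal W}(u^\top z_t)^2\ge\min_p\sum_{t\in\mathcal W}(u^\top a_t-p^\top b_t)^2-o(1).
$$
*The $o(\cdot)$ terms are deterministic and uniform in $M$.*

*Proof.* Fix $u$, and write $z_t,z_t^\circ,a_t,R_t$ for $u^\top z_t,u^\top z_t^\circ,u^\top a_t,R_tu$. Let $P_t=\lambda R_t^\top V_t^{-1}R_t$. Using $V_t\succeq V_{t-1}$, (3.1) and $z_tz_t^\circ\ge z_t^2$, we get
$$
P_t\le P_{t-1}+2z_t\{a_t-(1+\lambda\iota_t)z_t^\circ\}+\lambda\iota_tz_t^2\le P_{t-1}+2z_ta_t-2z_t^2 .
$$
Summing and applying the Cauchy–Schwarz inequality gives (a).

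Call a date *irregular* if the truncation in (3.1) is active or $\iota_t>T^{-3/4}$. By (a), truncation occurs at most $CM/K^2$ times in $[1,M]$. Also $\sum_t\iota_t\le\log\det V_T\le C\ell$. Hence only $o(M)$ windows contain an irregular date.

Consider any other window, and put $p_t=\lambda V_t^{-1}R_t$. At its dates,
$$
z_t=a_t-b_t^\top p_t,\qquad V_{t-1}(p_t-p_{t-1})=b_t\{(\lambda+1)z_t-a_t\}.
$$
For $j<t$ in the window, $b_j^\top V_{t-1}^{-1}b_j\le\iota_j$ and $b_t^\top V_{t-1}^{-1}b_t=\iota_t/(1-\iota_t)$. Therefore $|b_j^\top(p_t-p_{t-1})|\le CK^2T^{-1/4}$. If $p$ is the value of $p_t$ at the last date, then $z_j=a_j-b_j^\top p+O(K^2T^{-1/4})$ throughout the window. Since $|z_j|\le K^2$, part (b) follows. ∎

### S2 Proof of Theorem 1

The matrix $H$ is $\mathcal H_{n+1}$-measurable, and $\|H^{-1}\|\le K/T$. For $n<t\le T$, the event $\{t\le\hat T\}=\{Q_{t-1}\preceq H\}$ belongs to $\mathcal H_t$. Hence
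$$
d_t=H^{-1/2}z_t(\varepsilon_t/\hat s_t)1\{n<t\le\hat T\}
$$
is a martingale difference array, and $\mathbb E\max_t\|d_t\|^2\le CK^7T^{2/\nu-1}\to0$.

Since $|\hat\xi_t-\varepsilon_t/\hat s_t|\le CK\Delta_t$, Lemma 2 shows that replacing $\varepsilon_t/\hat s_t$ by $\hat\xi_t$ changes the array by $o_p(1)$ in sum of squared norms. The jump of $H^{-1/2}Q_tH^{-1/2}$ at $\hat T$ is $o_p(1)$, and $Q_{\hat T-1}\preceq H$. Consequently,
$$
\sum_{t\le T}d_td_t^\top=H^{-1/2}Q_{\hat T-1}H^{-1/2}+o_p(1).
$$

Represent $U$ as $T^{-1/2}\sum_{j\le T}U_j$ with independent standard normal vectors $U_j$. Append the increments $d_{T+j}=T^{-1/2}H^{-1/2}\Xi^{1/2}U_j$. Since $\|H^{-1/2}\Xi^{1/2}\|\le1$, their maximum tends to zero in $L^2$, and their outer products sum to $H^{-1/2}\Xi H^{-1/2}+o_p(1)$. The outer products of the extended array thus sum to $I_k+o_p(1)$. By (F1) and the Cramér–Wold device, $\sum_{t\le2T}d_t\to_d\mathcal N(0,I_k)$.

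Finally,
$$
H^{1/2}\Big\{N(\theta^*)-\sum_{t\le2T}d_t\Big\}=\sum_{n<t\le\hat T}z_t\{\hat Z_t-Z_t(q_t)\}/\hat s_t .\tag{S.6}
$$
The conditional means on the right sum in norm to at most $K^3\sum_tD_t(\hat q_t)=O_p(K^3r_T)$. The centered terms form a martingale with second moment at most $CK^6T^{1-c}$. So (S.6) is $o_p(\sqrt{T/K})$, which proves the limit. The coverage statements follow from Lemma 2. ∎

### S3 Proof of Theorem 2

**Step 1: the instruments retain information.** We show that, with probability tending to one, for all unit $u$ and all $M\in[n,T]$,
$$
\sum_{t\le M}(u^\top z_t)^21\{s_t\ge\kappa W_t\}\ge cM .\tag{S.7}
$$
By (S.2), $(\tilde\theta_t-\theta^*)_{\mathcal S}=o_p(1)$ uniformly over $t\ge T^{0.9}$. On exciting windows beyond that date, Lemma 1(c), Lemma 1(d) and $\hat s_t\le CW_t$ give $\sum_{\mathcal W}(G_t^\top\delta)^2\ge c\|\delta_{\mathcal S}\|^2$ for all $\delta$. Take $\delta$ with target part $u$ and remaining part $-p$, so that $\|\delta_{\mathcal S}\|\ge1$. By Lemma 3(b), at least $\kappa M-o(M)$ exciting windows have $\sum_{\mathcal W}(u^\top z_t)^2\ge c$. This proves (S.7).

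We have $\mathbb E\|z_t\|^2\hat\xi_t^2\le CK^6$. Hence $\|H\|=O_p(K^6T)$ and, for $n<M<T$,
$$
\mathbb P(\hat T\le M)\le\mathbb P(\operatorname{tr}Q_M>T/K)\le CK^7M/T .
$$
Thus $T/\hat T=O_p(K^7)$. By Lemma 3(a) and (S.7), with probability tending to one,
$$
\inf_{\|u\|=1}u^\top Ju\ge c\hat T-CK^3n\ge c\hat T/2 .\tag{S.8}
$$
So $J$ is invertible and $\|J^{-1}H^{1/2}\|=O_p(K^{10}/\sqrt T)$.

**Step 2: linearization.** For $\theta\in\mathcal C$, let $\delta=\theta-\theta^*$ and let $\delta_-$ be its part outside $\mathcal I$. Put $\varrho_t=\{e_t(\theta)-e_t\}/\hat s_t-G_t^\top\delta$. Then
$$
H^{1/2}\{N(\theta^*)-N(\theta)\}=J\delta_{\mathcal I}+(R_{\hat T}-R_n)^\top\delta_-+\sum_{n<t\le\hat T}z_t\varrho_t .
$$
All bounds below are uniform over $\mathcal C$. By Lemma 1(b), (S.2) and (S.3), $\sum_{t\le T}|\varrho_t|=O_p(K\sqrt T/\ell^2)$. The last sum is therefore $O_p(K^3\sqrt T/\ell^2)$.

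Next, $b_t^\top\delta_-=\{e_t(\theta)-e_t\}/\hat s_t-\varrho_t-a_t^\top\delta_{\mathcal I}$ and $|\varrho_t|\le CK$. So (S.3) gives $\delta_-^\top V_T\delta_-=O_p(K^2\sqrt T/\ell^2)$. By Lemma 3(a),
$$
\max_{t\le T}\|R_t^\top\delta_-\|\le CK(T/\lambda)^{1/2}(\delta_-^\top V_T\delta_-)^{1/2}=O_p(K^2\sqrt T/\ell).
$$
Both remainders are $o_p(\sqrt{T/K})$. Hence
$$
\sup_{\theta\in\mathcal C}\|N(\theta^*)-N(\theta)-H^{-1/2}J(\theta_{\mathcal I}-\vartheta^*)\|=o_p(1).
$$
Taking $\theta=\tilde\theta_T$ gives
$$
H^{-1/2}J(\hat\vartheta-\vartheta^*)=N(\theta^*)+o_p(1).\tag{S.9}
$$
This proves (i) and the first rate in (ii). Subtraction gives $H^{-1/2}J(\hat\vartheta-\theta_{\mathcal I})=N(\theta)+o_p(1)$ uniformly on $\mathcal C$. Together with Theorem 1, this proves (iii).

**Step 3: the exact rate.** Let $\bar s_t=\max(s_t,W_t/K)$, $\bar G_t=\nabla e_t(\theta^*)/\bar s_t$ and $\bar\xi_t=\varepsilon_t/\bar s_t$. Put $\Delta_t'=\Delta_t+\|(\tilde\theta_t-\theta^*)_{\mathcal S}\|+\rho^t$. This is bounded, and $\sum\Delta_t'^2=O_p(T^{1-c})$. Since $|\hat s_t-\bar s_t|\le W_t\Delta_t$,
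$$
\|G_t-\bar G_t\|\le CK^2\Delta_t',\qquad |\hat\xi_t-\bar\xi_t|+|\varepsilon_t/\hat s_t-\bar\xi_t|\le CK^2\Delta_t'(1+|\varepsilon_t|/W_t).
$$
Hölder's inequality with exponents $\nu/(\nu-2)$ and $\nu/2$ now gives, under Assumptions 1–3 alone,
$$
\sum_{t\le T}\Big[\|G_t-\bar G_t\|^2(1+\bar\xi_t^2)+K^4(\hat\xi_t-\bar\xi_t)^2+K^4(\varepsilon_t/\hat s_t-\bar\xi_t)^2\Big]=O_p(T^{1-c})=o_p(n).\tag{S.10}
$$

Suppose Assumption 4 holds, and let $M\in[n,T]$ be any deterministic sequence. Lemma 3(a) and (S.10) give $\sum_{t\le M}\|z_t\|^2=O_p(M)$. By (F2) and (S.10), $\sum_{t\le M}\|z_t\|^2\hat\xi_t^2=O_p(M)$. In particular, $\|H\|=O_p(T)$.

If $s_t\ge\kappa W_t$, then $\bar\xi_t=1$ on $\{Y_t\ge q_t\}$, an event of conditional probability at least $1-\tau$. A martingale variance bound and (S.7) therefore give
$$
\sum_{t\le n}z_tz_t^\top\bar\xi_t^2\succeq\{cn-O_p(K^4\sqrt n)\}I_k .
$$
By (S.10), $H\succeq cTI_k$ with probability tending to one. Hence $\mathbb P(\hat T\le M)\le\mathbb P(\operatorname{tr}Q_M>cT)+o(1)\to0$ whenever $M=o(T)$. This says that $T/\hat T=O_p(1)$, and (S.8) completes the proof. ∎

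### S4 Proof of Theorem 3

The expression $(\Sigma^{-1}G_t^*)_{\mathcal I}$ is unchanged when $\theta_0$ is replaced by $\mu$, so either parametrization may be used. Let $W_t^*=\sum_{j\ge0}\rho^j(1+\|g_{t-j}\|+\|h_{t-j}\|)$. In the original coordinates, $\dot e_t=\sum_{j\ge0}\psi_j(\theta^*)v_{t-j}$. By the logarithmic moment condition, both series converge, and
$$
|W_t-W_t^*|+\|\nabla e_t(\theta^*)-\dot e_t\|\le C'\rho^t
$$
for an almost surely finite random $C'$.

**Excitation.** If $v_t^\top\delta=0$ almost surely, then $\dot e_t^\top\delta=0$, so $\delta=0$. Thus $\mathbb E(v_tv_t^\top/W_t^{*2})$ is positive definite. By the ergodic theorem and $s_t>0$, there are $m$ and $\kappa$ for which a window is exciting with positive probability when $W_t^*$ is used. Apply the ergodic theorem to these windows and use $W_t/W_t^*\to1$. Assumption 3 follows, with a smaller $\kappa$.

**Removing the truncation.** Let $M\in[n,T]$ be deterministic. We have $|\bar\xi_t|\le|\xi_t|$ and $|s_t/\bar s_t-1|\le1\{s_t<W_t/K\}$. For all but finitely many $t$, this indicator is at most $1\{s_t<2W_t^*/K\}$. Dominated convergence, finiteness of $\Sigma$ and $\Omega$, and (S.10) give
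$$
\sum_{t\le M}\Big[\|G_t-G_t^*\|^2(1+\bar\xi_t^2)+\|G_t^*\|^2(\bar\xi_t-\xi_t)^2\Big]=o_p(M).\tag{S.11}
$$

**Convergence of the instruments.** Split $G_t^*$ into $a_t^*$ and $b_t^*$. Let $z_t^*=a_t^*-\Pi^\top b_t^*$ be the residual of the $L^2$ projection of $a_t^*$ on $b_t^*$. We claim that
$$
\sum_{t\le M}\|z_t-z_t^*\|^2=o_p(M).\tag{S.12}
$$
Fix a unit vector $u$, and use the scalar notation of the proof of Lemma 3, writing also $z_t^*$ and $\Pi$ for $u^\top z_t^*$ and $\Pi u$. Lemma 3(a) gives $|\Pi^\top R_M|\le CK^2M/\sqrt\lambda=o(M)$. With (S.11), it also gives
$$
\sum_{t\le M}z_t^2\le\sum_{t\le M}z_t(a_t-\Pi^\top b_t)+\Pi^\top R_M=\sum_{t\le M}z_tz_t^*+o_p(M).
$$
Hence $\sum(z_t-z_t^*)^2\le\sum z_t^{*2}-\sum z_t^2+o_p(M)$. It remains to bound $\sum z_t^2$ from below.

For a positive definite matrix $S$, let $\varphi(S)$ be the minimum of $\delta^\top S\delta$ over $\delta_{\mathcal I}=u$. This function is continuous at $\Sigma$, and $\varphi(\Sigma)=\mathbb Ez_t^{*2}$. Given a small $\epsilon>0$, choose a window length for which the window average of $G_t^*G_t^{*\top}$ is within $\epsilon$ of $\Sigma$ with probability at least $1-\epsilon$. By the ergodic theorem and (S.11), the window average of $G_tG_t^\top$ is within $2\epsilon$ of $\Sigma$ for a fraction at least $1-\epsilon-o_p(1)$ of the windows in $[1,M]$. Summing Lemma 3(b) over them yields
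$$
M^{-1}\sum_{t\le M}z_t^2\ge(1-\epsilon)\inf_{\|S-\Sigma\|\le2\epsilon}\varphi(S)-o_p(1).
$$
Letting $\epsilon\downarrow0$ proves (S.12).

**The expansion.** We have $\sum_{t\le M}\|z_t-z_t^*\|^2\bar\xi_t^2=o_p(M)$. If $k=d$, this follows from (S.11), because $z_t=G_t$ for large $T$. In the other case it follows from (S.12) and (F2). Combining it with (S.10) and (S.11),
$$
\sum_{t\le M}\Big[\|z_t\hat\xi_t-z_t^*\xi_t\|^2+\|z_t\varepsilon_t/\hat s_t-z_t^*\xi_t\|^2\Big]=o_p(M).\tag{S.13}
$$

Put $\Sigma_z=\mathbb E(z_t^*z_t^{*\top})$ and $\Omega_z=\mathbb E(\xi_t^2z_t^*z_t^{*\top})\succeq(1-\tau)\Sigma_z\succ0$. By (S.13), $H/T\to_p\Omega_z$ and $Q_{\lfloor xT\rfloor}/T\to_px\Omega_z$ for $x\in(0,1)$. Monotonicity of $Q_t$ gives $\hat T/T\to_p1$ and $\Xi/T\to_p0$. By (S.11) and (S.12), $J/T\to_p\mathbb E(z_t^*a_t^{*\top})=\Sigma_z$.

The martingale differences
$$
m_t=T^{-1/2}\big[z_t(\varepsilon_t/\hat s_t)1\{n<t\le\hat T\}-z_t^*\xi_t\big]
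$$
satisfy $\sum\|m_t\|^2\to_p0$ and $\mathbb E\max\|m_t\|^2\to0$. Stop their sum when the sum of squared norms first exceeds $\epsilon$. The stopped sum has second moment at most $\epsilon+o(1)$, and it equals the full sum with probability tending to one. So $\sum m_t\to_p0$. By (S.6) and (S.9),
$$
\sqrt T(\hat\vartheta-\vartheta^*)=\Sigma_z^{-1}T^{-1/2}\sum_{t\le T}z_t^*\xi_t+o_p(1).
$$
Block inversion gives $\Sigma_z^{-1}z_t^*=(\Sigma^{-1}G_t^*)_{\mathcal I}$. The central limit theorem follows from (F1), and the covariance statement from the limits of $H/T$ and $J/T$. ∎

### S5 Proof of Theorem 4

Assumptions 1–2 follow from (V2) and $|q_t|+s_t\le CW_t$. We verify Assumption 3 in three steps.

**Step 1: a positive fraction of dates is active.** Here $W_t=\rho W_{t-1}+1+2|Y_{t-1}|$. Call $t$ *active* if $1+2|Y_{t-1}|\ge(1-\sqrt\rho)W_t$. At an active date, $s_t\ge cW_t$ by (V1). At an inactive date, $W_t\le\sqrt\rho\,W_{t-1}$. At every $t\ge2$,
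$$
\log(W_t/W_{t-1})\le x_t:=\log\{C(1+|\zeta_{t-1}|)\}.
$$
By (F3), with probability tending to one, $\sum_{2\le t\le M}x_t^2\le CM$ for all $M\ge T^{1/3}/2$. If $M_a$ of the dates $2,\dots,M$ are active, then
$$
0\le\log W_M\le\log W_1+(CMM_a)^{1/2}-\tfrac12(M-1-M_a)\log(1/\rho).
$$
Hence $M_a\ge cM$ for all these $M$.

**Step 2: an active date starts an exciting window with probability bounded below.** Suppose $s_t\ge\alpha_1W_t$ for some $\alpha_1>0$. Let $x$ be a number and $\mathbf c$ a unit vector, both $\mathcal H_t$-measurable. There is $\alpha_2>0$, depending only on $\alpha_1$ and the fixed constants, such that with conditional probability at least $\alpha_2$,
$$
|x+\mathbf c^\top h_{t+1}|\ge\alpha_2W_t,\qquad \alpha_2W_t\le|Y_t|\le W_t/\alpha_2 .\tag{S.14}
$$
To see this, note that $Y_t/W_t$ has conditional density at most $1/(c_0\alpha_1)$ and a bounded conditional first absolute moment. In the asymmetric model, restrict $Y_t$ to a sign whose coefficient in $\mathbf c$ has modulus at least $2^{-1/2}$. This event has conditional probability at least $c_0$. The lower bounds in (S.14) then exclude finitely many intervals of length $O(\alpha_2)$ for $Y_t/W_t$, and the upper bound follows from Markov's inequality.

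On (S.14), both $W_{t+1}/W_t$ and $s_{t+1}/W_{t+1}$ lie between positive constants. The argument can therefore be iterated any fixed number of times.

Let $j_0=l_2+r_2+1$ and $\mathbf h_i=(h_i^\top,\dots,h_{i-j_0}^\top)^\top$. Fix an $\mathcal H_t$-measurable unit vector $\mathbf c=(\mathbf c_0,\dots,\mathbf c_{j_0})$ and let $i=t+j_0+1$. Iterating (S.14) $j_0+1$ times gives a constant $\alpha_*\in(0,1)$ with the following property. For any $\mathcal H_t$-measurable index $j^*$, with conditional probability bounded below,
$$
\Big|\sum_{j\ge j^*}\mathbf c_j^\top h_{i-j}\Big|\ge\alpha_*\|\mathbf c_{j^*}\|W_t,\qquad \max_{t<j\le i}(\|h_j\|+W_j)\le W_t/\alpha_* ,
$$
and $s_j/W_j$ stays bounded below for $t<j\le i$.

Put $\epsilon=\alpha_*^2/(2j_0)$ and choose $j^*$ to maximize $\epsilon^j\|\mathbf c_j\|$. Then $\|\mathbf c_{j^*}\|\ge\epsilon^{j_0}/\sqrt{j_0+1}$, and $\|\mathbf c_j\|\le\epsilon\|\mathbf c_{j^*}\|$ for $j<j^*$. The terms with $j<j^*$ thus contribute at most $\alpha_*\|\mathbf c_{j^*}\|W_t/2$ in modulus, so $|\mathbf c^\top\mathbf h_i|\ge cW_i$.

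Starting from an active date, take $2l_2+2$ preliminary steps of (S.14). Then repeat the above construction $\dim\mathbf h_i$ times, each time choosing $\mathbf c$ orthogonal to the vectors $\mathbf h_i$ already obtained. The resulting vectors $\mathbf h_i/W_i$ are bounded, and their determinant is bounded away from zero. Hence $\sum_i\mathbf h_i\mathbf h_i^\top/W_i^2\succeq cI$.

By (2.1), for $i>l_2+1$,
$$
(1-\mathsf L)A(\mathsf L)\,v_i^\top\delta=\mathbf c(\delta)^\top\mathbf h_i ,
$$
where $\mathbf c(\delta)$ is the coefficient vector of $1-w$ times the polynomial in (V3). Multiplication by $1-w$ is injective on polynomials of bounded degree, so $\|\mathbf c(\delta)\|\ge c\|\delta_{\mathcal S}\|$. Since $W_{i-j}\le\rho^{-j}W_i$, the window we have constructed is exciting for fixed $m$ and $\kappa$.

**Step 3: counting.** Let $I_t$ indicate that $\{t+1,\dots,t+m\}$ is exciting. Step 2 gives $\mathbb E_tI_t\ge c$ at active dates. Along each residue class modulo $m$, the variables $I_t-\mathbb E_tI_t$ are bounded martingale differences. Step 1 and (F3) now give Assumption 3, after decreasing $\kappa$.

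**Assumption 4.** The conditional variance bound follows from (V2). For the gradient bound we may use the original coordinates. Under (V4), $\|v_t\|\le C|e_t|$, which suffices if $l_2=0$. Otherwise, (S.1) shows that $y_t=\|\nabla e_t(\theta^*)\|/|e_t|$ satisfies
$$
y_t\le C+\varrho_t\max_{1\le i\le l_2}y_{t-i},\qquad \varrho_t=\sum_i\theta_i^*|e_{t-i}|/|e_t|\le1 .
$$
For $t>l_2$, (V4) gives $\sum_i\theta_i^*|e_{t-i}|\le C|e_{t-1}|$. Hence $\varrho_t\le1-c$ whenever $|Y_{t-1}|\ge c'|e_{t-1}|$. For small $c'$, the density bound gives this event conditional probability at least $1/2$.

Put $\bar y_t=\max_{0\le i<l_2}y_{t-i}$. We always have $\bar y_{t+l_2}\le C+\bar y_t$. With conditional probability at least $2^{-l_2}$, we have $\bar y_{t+l_2}\le C+(1-c)\bar y_t$. Thus $\|\bar y_{t+l_2}\|_{L^2}\le C+(1-c)\|\bar y_t\|_{L^2}$, with a smaller $c$, and $\sup_t\mathbb Ey_t^2\le C$. Since $s_t\ge c_0|e_t|$, Assumption 4 follows. ∎

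### S6 Proof of Proposition 1

The construction uses a data-dependent change of variance, in the spirit of Proschan and Hunsberger (1995). Take all orders equal to zero, $g_t=h_t=1\{t\text{ even}\}$, $q_t=0$ and $e_t=-1$, with the true parameters interior.

For large $v$, let $P_v$ have density $1-\tau$ on $[0,1]$ and density $\tau$ on $[-1/2,0)$. Place the remaining mass $\tau/2$ on a bounded subset of $(-\infty,-1/2)$, with bounded density and mean $-7/4$, in such a way that $\operatorname{var}\varepsilon_t=v$. Each $P_v$ has $\tau$-quantile $0$ and ES $-1$. Assumptions 1–4 hold whenever the conditional laws are taken from a fixed finite collection of the $P_v$.

Fix a large $v_0$, a number $D>1$ and an integer $p$, and put $x_\alpha=\Phi^{-1}(1-\alpha/2)$. Use $P_{v_0}$ at even dates. Divide the odd dates into $p$ stages of asymptotically equal length. In stage $j$, draw independently from $P_{D^jv_0}$, unless the standardized sum of $\varepsilon_t$ in some earlier stage exceeded $x_\alpha+1$ in modulus. In that case, draw from $P_{v_0}$.

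The design is saturated, so the weights cancel. With probability tending to one, the estimator of $\theta_0$ in Cai et al. (2026) is $\bar Z(\check q)$. Here $\bar Z$ is the average of $Z_t(\cdot)$ over the odd dates, and $\check q$ is a sample $\tau$-quantile of those observations. The sandwich standard error is the usual standard error of this average.

The variables $\max(Y_t,-1/2)$ are i.i.d. Hence $\check q=O_p(T^{-1/2})$ and $\bar Z'(0)=O_p(T^{-1/2})$. Concavity gives $0\le\bar Z(\check q)-\bar Z(0)\le\check q\,\bar Z'(0)=O_p(1/T)$. The studentized error is therefore
$$
\sum_{t\text{ odd}}\varepsilon_t\Big/\Big(\sum_{t\text{ odd}}\varepsilon_t^2\Big)^{1/2}+o_p(1).
$$
Generate the two possible samples for every stage independently in advance. The central limit theorem and the continuous mapping theorem show that this statistic converges in law to
$$
\frac{\sum_{j\le j^*}D^{j/2}U_j+\sum_{j>j^*}U_j'}{(\sum_{j\le j^*}D^j+p-j^*)^{1/2}} .
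$$
Here the $U_j$ and $U_j'$ are independent standard normal variables, and $j^*$ is the first $j$ with $|U_j|>x_\alpha+1$, or $p$ if there is none. As $D\to\infty$, this ratio tends to $U_{j^*}$ almost surely. Finally,
$$
\mathbb P(|U_{j^*}|\le x_\alpha+1)=\mathbb P(|U_1|\le x_\alpha+1)^p .
$$
Choosing first $p$ and then $D$ large proves the proposition. ∎
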